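# Support points, even convexity, and subdifferentiability without local convexity or completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a real separated topological vector space contains a sequence which has bounded convex hull, is weakly Cauchy at a geometric rate, and whose tails have closed convex hulls with no common point. We prove that the space then contains a nontrivial closed bounded *absolutely convex* set without proper support points. It also carries a nowhere subdifferentiable proper lower semicontinuous convex function with bounded domain. This applies to every incomplete normed space and to the Hardy spaces $H^p$, $0<p<1$. We deduce that, in a quasi-normed space with separating dual, the Bishop–Phelps theorem on support functionals holds if and only if every closed bounded convex set is closed in the Banach envelope. In quasi-Banach spaces this property lies strictly between dense subdifferentiability, for lower semicontinuous convex functions with bounded domain, and the even convexity of closed bounded convex sets. An application to convex duality is given.

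**Keywords:** Support point, evenly convex set, subdifferential, quasi-Banach space, Banach envelope.

**Mathematics Subject Classification (2020):** 52A07, 46A16, 46A55, 90C25.

## 1 Introduction

By the theorems of Bishop and Phelps [1] and of Brøndsted and Rockafellar [3], closed convex sets in a Banach space have many support points, and lower semicontinuous convex functions have many subgradients. The search for the limits of these theorems goes back to Klee [9]. Peck [11] found closed bounded convex sets without support points in countable products of nonreflexive Banach spaces. Fonf [6] found one in every incomplete separable normed space, answering questions of Klee and of Borwein and Tingley [2]. Symmetric examples are known in separable normed spaces covered by a proper operator range of their completion [5]. That class excludes, for instance, the dense hyperplanes of Banach spaces.

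Without local convexity, even separation is in doubt: by Kalton's theorem [7], every non-locally convex F-space has a closed subspace which is not weakly closed. Vicente-Pérez and Volle [13] showed that a good part of convex duality nevertheless survives in arbitrary topological vector spaces, once it is expressed through even convexity. Their criteria for subdifferentiability and for Γ-regularity concern one function at a time. Here we ask which spaces make these criteria hold for all closed convex data subject to a boundedness condition, and whether subdifferentiability and even convexity then imply each other. We obtain a necessary condition valid in every separated topological vector space, and we show that it is also sufficient in quasi-normed spaces with separating dual. We are not aware of an earlier characterization of this kind for non-locally convex spaces, nor of symmetric examples in all incomplete normed spaces.

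We proceed as follows. Section 2 introduces rapid escaping sequences. Section 3 contains the main result, Theorem 3.2, which turns any such sequence into an absolutely convex supportless set. It follows that, in a metrizable space, the absence of such sets forces completeness and the even convexity of all closed bounded convex sets. Section 4 gives the characterization for quasi-normed spaces. In Section 5 we separate dense subdifferentiability, subdifferentiability and even convexity by means of quasi-Banach spaces, and we treat $H^p$. Section 6 determines the quasi-Banach perturbation spaces with separating dual in which, for value functions with bounded sublevel sets, a zero duality gap at every parameter guarantees strong duality at some parameter.

## 2 Escaping sequences in topological vector spaces

All spaces are real. The letter $X$ stands for a separated topological vector space, $X^*$ for its dual and $\widetilde X$ for its completion. We write $\operatorname{co}A$, $\overline{\operatorname{co}}\,A$ and $\operatorname{aco}A:=\operatorname{co}(A\cup -A)$ for the convex, closed convex and absolutely convex hulls of $A$. If two sets have bounded convex hulls, so does their union. In particular, $\operatorname{aco}A$ is bounded whenever $\operatorname{co}A$ is. Hence, if a sequence $(a_n)$ has bounded convex hull, then $\lambda\mapsto\sum_n\lambda_na_n$ is a continuous linear map from $\ell_1$ into $\widetilde X$.

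A set is *evenly convex* if it is an intersection of open halfspaces, and $\operatorname{eco}A$ is the smallest such set containing $A$. Weakly closed convex sets are evenly convex. We call a convex set *supportless* if it has more than one point and every $x^*\in X^*$ attaining its supremum on the set is constant on it.

For $h:X\to\overline{\mathbb R}$, the symbols $\operatorname{dom}h$, $\operatorname{epi}h$, $\operatorname{epi}_sh$ and $\partial h$ denote the effective domain, epigraph, strict epigraph and subdifferential. Lower semicontinuous is abbreviated to lsc. The supremum of the continuous affine minorants of $h$ is $h^\Gamma$, and $\Gamma(X):=\{h:h=h^\Gamma\}$. By [13, Cor. 3.2], if $h(x)\in\mathbb R$, then
$$\partial h(x)\neq\emptyset\iff (x,h(x))\notin\operatorname{eco}(\operatorname{epi}_sh).\tag{1}$$

We shall use two classical facts about a Banach space $Y$.

- **(BP)** The functionals attaining their supremum on a given nonempty closed bounded convex subset of $Y$ are norm dense in $Y^*$ [1].
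- **(BR)** If $h$ is proper, lsc and convex on $Y$, then $\operatorname{dom}\partial h$ is dense in $\operatorname{dom}h$ [3], and $\partial h$ is maximal monotone [12].

**Definition 2.1.** A sequence $(x_k)$ in $X$ is *escaping* if its convex hull is bounded and
$$\bigcap_{r\ge1}\overline{\operatorname{co}}\,\{x_k:k\ge r\}=\emptyset .$$
It is *rapid* if $\sup_k2^k|\langle x^*,x_{k+1}-x_k\rangle|<+\infty$ for every $x^*\in X^*$.

The first condition is familiar from the classical criteria for weak compactness. The second one involves only the dual pair.

If $X$ is metrizable, its topology is given by a subadditive function $|\cdot|$ with $|tx|\le|x|$ for $t\in[-1,1]$. Whenever $\sum_k|w_k|<+\infty$, the finite sums $\sum_k\theta_kw_k$ with $\theta_k\in[-1,1]$ form a precompact, hence bounded, set.

**Lemma 2.1.** *A metrizable space $X$ contains a rapid escaping sequence in each of the following cases:*

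*(i) $X$ is not complete.*

*(ii) $X^*$ separates points, and some closed bounded convex set $C\subset X$ is not weakly closed.*

*Proof.* (i) Take a nonconvergent sequence with $|x_{k+1}-x_k|\le4^{-k}$. It is rapid because $2^k(x_{k+1}-x_k)\to0$. Every point of $\operatorname{co}\{x_k:k\ge r\}$ has the form $x_r+\sum_{k\ge r}\theta_k(x_{k+1}-x_k)$ with $\theta_k\in[0,1]$. This hull is therefore bounded and lies within $4^{1-r}$ of $x_r$. A point common to all the closed hulls would be a limit of $(x_k)$.

(ii) Let $q_n$ be the Minkowski functional of $\operatorname{co}\{x:|x|<1/n\}$. These seminorms are continuous, and each $x^*\in X^*$ is dominated by $q_n$ for all large $n$. So they define a locally convex topology with dual $X^*$, in which the closure of $C$ is its weak closure. Pick $x\notin C$ in this closure, and $x_k\in C$ with $q_k(x_k-x)\le2^{-k}$. Then $(x_k)$ is rapid. A point common to the closed convex hulls of its tails would belong to $C$ and could not be separated from $x$ by $X^*$, which is impossible. □

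The next lemma says that positive mass cannot move to infinity along an escaping sequence without destroying convergence.

**Lemma 2.2.** *Let $(z_k)$ be an escaping sequence such that $\sum_k\lambda_kz_k$ converges in $X$ for all $\lambda\in\ell_1$. Let $(\mu^i)$ be a net of nonnegative elements of $\ell_1$ which converges coordinatewise to $\mu$, with $\|\mu^i\|_1\to\pi<+\infty$. If the net $\big(\sum_k\mu^i_kz_k\big)_i$ converges in $X$, then $\|\mu^i-\mu\|_1\to0$.*

*Proof.* We have $\|\mu\|_1\le\pi$, and equality implies the conclusion. Suppose that $\theta:=\pi-\|\mu\|_1>0$. Let $u$ be the limit of the net in $X$, and put $C_r:=\overline{\operatorname{co}}\,\{z_k:k\ge r\}$. For fixed $r$, the mass $\sum_{k\ge r}\mu^i_k$ tends to $\pi_r:=\pi-\sum_{k<r}\mu_k\ge\theta$. Dividing $\sum_{k\ge r}\mu_k^iz_k$ by this mass gives a point of $C_r$. Passing to the limit in $i$, we obtain
$$\pi_r^{-1}\Big(u-\sum_{k<r}\mu_kz_k\Big)\in C_r .$$
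As $r\to\infty$, these points converge to $\theta^{-1}(u-\sum_k\mu_kz_k)$. This limit belongs to every $C_r$, a contradiction. □

## 3 Absolutely convex supportless sets

Symmetry creates a specific difficulty. Suppose that a symmetric compact convex set has all its exposed faces outside a dense hyperplane. The side of the hyperplane on which the face exposed by $x^*$ lies is then an odd sign function of $x^*$, and such a function cannot be continuous. Both constructions below are therefore built on a discontinuous odd sign, namely the sign of the first nonzero value of $x^*$ along a fixed sequence of vectors.

**Proposition 3.1.** *Let $M$ be a dense proper subspace of a separable Banach space $E$. There is a compact absolutely convex set $K\subset E$ such that $K\cap M$ is dense in $K$ and no nonzero $f\in E^*$ attains its maximum over $K$ at a point of $M$.*

*Proof.* Let $B$ be the closed unit ball of $E$. Fix $e\in E\setminus M$ and write $e=\sum_j2^{-j}u_j$, where $(u_j)$ is a null sequence in $M$. Let $A$ be the closed absolutely convex hull of $(u_j)$ and of a second null sequence in $M$ with dense span. Then $A$ is compact and has dense span, and $A\cap M$ is dense in $A$. Since $e\in M+2^{-r}A$ for every $r$, we have $M+\mathbb Re\subset M+\delta A$ for every $\delta>0$.

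We first observe the following:
$$\text{if }W\subset M+\mathbb Re\text{ is finite, then }D:=\operatorname{aco}(A\cup W)\text{ is compact and }\overline{D\cap M}=D.\tag{2}$$
Compactness is clear, and $D\cap(M+\mathbb Re)$ is dense in $D$. A point $w$ of the latter set can be written $w=m+\delta a$ with $m\in M$, $a\in A$ and $\delta>0$ arbitrarily small. Then $(w-\delta a)/(1+\delta)$ belongs to $D\cap M$ and is close to $w$. This proves (2).

*Construction.* The set $H:=M+(0,+\infty)e$ is convex and disjoint from $M$. Choose a sequence $(b_n)$ in $H\cap B$ with dense span, and a sequence $(n_t)_{t\ge1}$ in which every positive integer occurs infinitely often. Put $s_t:=1/t!$ and $\varepsilon_t:=s_{t+1}$.

We define finite sets $W_t\subset H$ recursively. Given $W_\tau$ for $\tau<t$, let
$$K_n^t:=\operatorname{aco}\Big(A\cup\bigcup\{W_\tau:\tau<t,\ n_\tau\ge n\}\Big),\qquad n\ge1 .$$
By (2), $K^t_{n_t+1}$ has a finite symmetric $\varepsilon_t$-net $P_t\subset K^t_{n_t+1}\cap M$. Set
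$$W_t:=s_tb_{n_t}+(1-\varepsilon_t)P_t .$$
Finally, let $K_n$ be the closure of $\bigcup_tK_n^t$, and let $K:=K_1$. By (2), $K\cap M$ is dense in $K$.

If $n_t<n$, then $K_n^{t+1}=K_n^t$. Otherwise $P_t\subset K_n^t$, and so $K_n^{t+1}\subset K_n^t+s_tB$. Since $\sum_{\tau\ge t}s_\tau\le2s_t$, we get $K_n\subset K_n^t+2s_tB$ for all $n$ and $t$. Thus each $K_n$ is compact. Moreover, if $n_t=n$, then $K_{n+1}^{t+1}=K_{n+1}^t$, whence
$$P_t\subset K_{n+1}\subset P_t+3\varepsilon_tB,\qquad \pm W_t\subset K_{n+1}+s_tB.\tag{3}$$
It follows that
$$S_n:=K_{n+1}\cup\bigcup_{t:\,n_t=n}(W_t\cup-W_t)$$
is compact, and $K_n=\overline{\operatorname{co}}\,S_n$.

*The faces of $K$.* Let $\|f\|=1$, and let $n$ be the first index with $f(b_n)\ne0$. By symmetry we may suppose that $f(b_n)>0$. Let $\sigma_m$ be the maximum of $f$ over $K_m$, and let $F_m$ be the set of maximizers. We have $\sigma_m>0$ because $A\subset K_m$. By the Krein–Milman theorem and Milman's converse, $F_m=\overline{\operatorname{co}}\,(F_m\cap S_m)$.

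If $m<n$ and $n_t=m$, then $f\le(1-\varepsilon_t)\sigma_{m+1}<\sigma_{m+1}$ on $\pm W_t$. Hence $F_m=F_{m+1}$ for $m<n$, and so $F_1=F_n$.

If $n_t=n$, then (3) yields
$$\max_{W_t}f\ge s_tf(b_n)+(1-\varepsilon_t)(\sigma_{n+1}-3\varepsilon_t).$$
For large $t$ this exceeds $\sigma_{n+1}$, since $\varepsilon_t/s_t\to0$. Therefore $\sigma_n>\sigma_{n+1}$, and $F_n$ misses $K_{n+1}$. By (3), $f\le\sigma_{n+1}+s_t$ on $W_t$, so $F_n$ meets only finitely many of the sets $W_t$ with $n_t=n$. It meets none of their opposites, because the symmetry of $P_t$ gives
$$\max_{-W_t}f=\max_{W_t}f-2s_tf(b_n).$$
Thus $F_1=F_n$ is the convex hull of a finite subset of $H$, and it is disjoint from $M$. □

We can now prove the main result. It requires no metrizability, completeness or local convexity.

**Theorem 3.2.** *Assume that $X$ contains a rapid escaping sequence $(x_k)$. Let $(a_n)$ be any sequence in $X$ with bounded convex hull. There is a closed bounded absolutely convex set $K\ne\{0\}$ such that every $x^*\in X^*$ attaining its supremum on $K$ vanishes on $K$ and at every $a_n$. In particular, $K$ is supportless.*

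*Proof.* Enlarging $(a_n)$, we may suppose that it contains all the $x_k$. Consider the continuous linear map $Q:\ell_1\to\widetilde X$ given by $Q\lambda:=\sum_n\lambda_na_n$.

*Case 1: $Q(\ell_1)\not\subset X$.* Give $E:=Q(\ell_1)$ the norm of $\ell_1/\ker Q$. Then $M:=E\cap X$ is a dense proper subspace of the separable Banach space $E$. Let $K'$ be the set provided by Proposition 3.1, and put $K:=K'\cap X=K'\cap M$.

As $K'$ is compact in $\widetilde X$, the set $K$ is closed and bounded in $X$. It is dense in $K'$ for the norm of $E$, so $K\neq\{0\}$. If $x^*$ attains its supremum on $K$, then its continuous extension to $\widetilde X$ attains its maximum over $K'$ at a point of $M$. This extension must vanish on $E$, which contains $K$ and all the $a_n$.

*Case 2: $Q(\ell_1)\subset X$.* Let $D$ be the image under $Q$ of the closed unit ball of $\ell_1$. It is bounded and absolutely convex. Any series of elements of $D$ with coefficients in $\ell_1$ converges in $X$. Define
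$$z_k:=x_k-\sum_{n\ge1}(2k)^{-n}a_n\ \in\ x_k+k^{-1}D\ \subset\ 2D .$$
The sequence $(z_k)$ is escaping. Indeed, put $C_r:=\overline{\operatorname{co}}\,\{x_k:k\ge r\}$. A point common to the closed convex hulls of the tails of $(z_k)$ lies in the closure of $C_r+m^{-1}D$ for all $m\ge r$. As $D$ is bounded, this point lies in $C_r$ for every $r$, which is impossible.

Let $(d_j)$ be a sequence of vectors $\pm a_n$ in which each of these vectors occurs infinitely often. Put $y_{jk}:=z_k+jd_j$ for $k\ge j\ge1$. Let $K$ be the closure of the set of all finite sums
$$\sum_j2^{-j}\sum_{k\ge j}(\alpha_{jk}-\beta_{jk})\,y_{jk},\qquad \alpha_{jk},\beta_{jk}\ge0,\quad\sum_{k}(\alpha_{jk}+\beta_{jk})\le1\ \text{ for all }j.\tag{4}$$
These sums lie in $4D$. Hence $K$ is closed, bounded, absolutely convex and contained in the closed span of $(a_n)$. Also $K\ne\{0\}$, since $(z_k)$ is not constant.

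It remains to show that $x^*$ does not attain its supremum on $K$ if $\langle x^*,a_n\rangle\neq0$ for some $n$. Take the first such $n$. By symmetry, assume that $\langle x^*,a_n\rangle>0$. As $(x_k)$ is rapid, $\langle x^*,x_k\rangle=L+O(2^{-k})$ for some $L\in\mathbb R$. As $x^*$ is bounded on $D$,
$$\langle x^*,z_k\rangle=L-(2k)^{-n}\langle x^*,a_n\rangle+O(k^{-n-1}).$$
Put $\eta_{jk}:=\langle x^*,y_{jk}\rangle$ and $L_j:=\lim_k\eta_{jk}$. We have found $k_0$, independent of $j$, such that
$$\eta_{jk}<L_j\quad\text{whenever }k\ge\max\{j,k_0\}.\tag{5}$$
With $\sigma_j:=\sup_{k\ge j}|\eta_{jk}|$, the supremum of $x^*$ on $K$ equals $\sum_j2^{-j}\sigma_j$.

Suppose that it is attained at $x$. Take a net $w^i\to x$ of sums (4), with coefficients $\alpha^i_{jk}$ and $\beta^i_{jk}$, extended by zero for $k<j$. By Tychonoff's theorem we may assume that each of the quantities $\alpha^i_{jk}$, $\beta^i_{jk}$ and $\sum_k\alpha^i_{jk}$ converges. Since $\langle x^*,w^i\rangle$ tends to the supremum, we have $\sum_k(\alpha^i_{jk}-\beta^i_{jk})\eta_{jk}\to\sigma_j$ for each $j$. Equivalently,
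$$\sum_k\alpha^i_{jk}(\sigma_j-\eta_{jk})+\sum_k\beta^i_{jk}(\sigma_j+\eta_{jk})+\sigma_j\Big(1-\sum_k(\alpha^i_{jk}+\beta^i_{jk})\Big)\to0,\tag{6}$$
where all terms are nonnegative.

*No negative mass moves to infinity.* By (5), $\sigma_j+L_j>0$. So $\sigma_j+\eta_{jk}$ is bounded away from zero for $k$ at least some $R_j$, and (6) gives $\sum_{k\ge R_j}\beta^i_{jk}\to0$. Consequently each row $(\beta^i_{jk})_k$ converges in $\ell_1$. Now write
$$w^i=\sum_k\mu^i_kz_k-\sum_k\nu^i_kz_k+\sum_j\rho^i_jd_j,$$
where
$$\mu_k^i:=\sum_j2^{-j}\alpha^i_{jk},\qquad\nu_k^i:=\sum_j2^{-j}\beta^i_{jk},\qquad\rho^i_j:=j2^{-j}\sum_k(\alpha^i_{jk}-\beta^i_{jk}).$$
The contribution of large $j$ is small uniformly in $i$. Therefore $(\nu^i)$ and $(\rho^i)$ converge in $\ell_1$, while $(\mu^i)$ converges coordinatewise and has convergent norms. Since $w^i\to x$, the net $\big(\sum_k\mu_k^iz_k\big)_i$ converges in $X$. By Lemma 2.2, $(\mu^i)$ converges in $\ell_1$ to some $\mu$.

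*Some positive mass does move to infinity.* Choose $j\ge k_0$ with $d_j=a_n$, so large that $\eta_{jk}>0$ for all $k\ge j$. By (5), $0<\eta_{jk}<L_j=\sigma_j$ for all $k\geq j$. For this $j$, (6) forces
$$\alpha^i_{jk}\to0\ \text{ for every }k,\qquad\sum_k\beta^i_{jk}\to0,\qquad\sum_k\alpha^i_{jk}\to1 .$$
Hence $\sum_{k\ge r}\mu_k=\lim_i\sum_{k\ge r}\mu^i_k\ge2^{-j}$ for every $r$. This contradicts $\mu\in\ell_1$. □

**Remark 3.1.** If $X$ is also separable and metrizable, one can choose $(a_n)$ with dense span and $\sum_n|a_n|<+\infty$. Then no nonzero continuous linear functional attains its supremum on $K$.

**Corollary 3.3.** *If $X$ contains a rapid escaping sequence, there is a proper lsc convex function $h$ on $X$, with bounded domain, such that $\partial h(x)=\emptyset$ for all $x$. Equivalently, $\operatorname{epi}h\subset\operatorname{eco}(\operatorname{epi}_sh)$.*

*Proof.* Apply Theorem 3.2 in $X\times\mathbb R$ with $a_n=(0,1)$ for all $n$, and set $h(x):=\inf\{r:(x,r)\in K\}$. This function is proper and convex, and its domain is bounded. The set $K$ is closed and contained in $X\times J$ for a compact interval $J$. Hence the infimum is attained on $\operatorname{dom}h$, and the sublevel sets of $h$ are closed.

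If $x^*\in\partial h(x)$, then $(x^*,-1)$ attains its supremum on $K$ at $(x,h(x))$. This is impossible, because $(x^*,-1)$ does not vanish at $(0,1)$. The last assertion follows from (1). □

The usual proofs of the existence of support points rely on separation. The next result shows that separation is in turn a consequence.

**Corollary 3.4.** *Let $X$ be metrizable, and assume that it contains no closed bounded absolutely convex supportless set. Then:*

*(i) $X$ is complete and $X^*$ separates points.*

*(ii) Every closed bounded convex subset of $X$ is weakly closed, hence evenly convex.*

*(iii) Every proper lsc convex function with bounded sublevel sets belongs to $\Gamma(X)$.*

*Proof.* If $X^*$ vanished at some $x\ne0$, the segment $[-x,x]$ would be supportless. The rest of (i), and (ii), follow from Lemma 2.1 and Theorem 3.2. By (ii), a function as in (iii) is weakly lsc, so the Fenchel–Moreau theorem applies in the weak topology. □

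We also obtain a symmetric form of Fonf's theorem [6].

**Corollary 3.5.** *A normed space is incomplete if and only if it contains a closed bounded absolutely convex supportless set. In a separable incomplete normed space, this set can be chosen precompact and such that no nonzero continuous linear functional attains its supremum on it.*

*Proof.* The functionals which are nonconstant on a given set with more than one point form a nonempty open subset of the dual. So (BP) excludes closed bounded supportless sets in Banach spaces. The converse follows from Corollary 3.4. For the last assertion, apply Proposition 3.1 in the completion. □

**Remark 3.2.** In a Fréchet space weakly bounded sets are bounded, so every rapid sequence converges and cannot be escaping. Peck's examples [11] thus show that the hypothesis of Theorem 3.2 is not necessary in general. The proof of the next theorem shows that it is necessary in quasi-normed spaces with separating dual.

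## 4 Subdifferentiability via the Banach envelope

Let $(X,\|\cdot\|)$ be a quasi-normed space whose dual separates points. (Otherwise $X$ contains a supportless segment.) Give $X^*$ its usual norm and put
$$\|x\|_c:=\sup\{\langle x^*,x\rangle:\|x^*\|\le1\}.$$
The completion $Y$ of $(X,\|\cdot\|_c)$ is the *Banach envelope* of $X$ (see [8]). The inclusion $X\subset Y$ is continuous and $Y^*=X^*$. A convex subset of $X$ is weakly closed exactly when it is closed in $(X,\|\cdot\|_c)$.

**Theorem 4.1.** *For a quasi-normed space $X$ with separating dual and Banach envelope $Y$, the following are equivalent:*

*(i) Every closed bounded convex subset of $X$ is closed in $Y$.*

*(ii) For every proper lsc convex function $h$ on $X$ with bounded sublevel sets, $\partial h$ is maximal monotone and $\operatorname{dom}\partial h$ is $\|\cdot\|_c$-dense in $\operatorname{dom}h$.*

*(iii) Every proper lsc convex function on $X$ with bounded domain is subdifferentiable at some point.*

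*(iv) For every nonempty closed bounded convex set $C\subset X$, the functionals attaining their supremum on $C$ are norm dense in $X^*$.*

*(v) $X$ contains no closed bounded convex supportless set.*

*(vi) $X$ contains no closed bounded absolutely convex supportless set.*

*Proof.* $(i)\Rightarrow(ii)$ Extend $h$ by $+\infty$ to $Y$. By (i), the extension has closed sublevel sets. Its subdifferential has the same graph as $\partial h$, so (BR) applies.

$(i)\Rightarrow(iv)$ Apply (BP) in $Y$.

The implications $(ii)\Rightarrow(iii)$ and $(v)\Rightarrow(vi)$ are immediate, and $(iv)\Rightarrow(v)$ is proved as in Corollary 3.5.

Finally, suppose that (i) fails. There are a closed bounded convex set $C\subset X$, a point $y\in Y\setminus C$ and points $x_k\in C$ with $\|x_k-y\|_c\le2^{-k}$. This sequence is rapid. It is escaping in $X$, since a point common to the closed convex hulls of its tails would belong to $C$ and equal $y$. By Theorem 3.2 and Corollary 3.3, both (vi) and (iii) fail. □

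For operators between Banach spaces, the property of sending closed bounded convex sets to closed sets was studied by Neidinger and Rosenthal [10]. Condition (i) is that property for the envelope map.

## 5 Even convexity versus subdifferentiability in quasi-Banach spaces

Consider the following properties of a quasi-Banach space $X$ with separating dual.

- **(a)** Every proper lsc convex function with bounded domain is subdifferentiable on a subset of its domain which is dense for the quasi-norm.
- **(b)** Every such function is subdifferentiable at some point.
- **(c)** Every closed bounded convex set is evenly convex.

Banach spaces have all three. In general, $(a)\Rightarrow(b)\Rightarrow(c)$ by Theorem 4.1 and Corollary 3.4. We first show that (c) can fail in a classical space, using a well-known property of the Herglotz kernels (see [4, 8] for background on $H^p$).

**Theorem 5.1.** *Let $0<p<1$. The Hardy space $H^p$ of the disc, regarded as a real space, fails (c). It contains a closed bounded absolutely convex set on which no nonzero continuous linear functional attains its supremum. It also carries a nowhere subdifferentiable proper lsc convex function with bounded domain.*

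*Proof.* The space $H^p$ is separable, and its dual separates points. For $|\zeta|=1$ put $g_\zeta(z):=(1+\zeta z)/(1-\zeta z)$, and let $C$ be the closed convex hull of these functions.

A convex combination $g$ of the $g_\zeta$ has positive real part and satisfies $g(0)=1$. Hence $\cos(p\pi/2)|g|^p\le\operatorname{Re}g^p$, and the mean value property gives $\|g\|_p^p\le1/\cos(p\pi/2)$. Thus $C$ is bounded. The boundary values of $g$ are purely imaginary almost everywhere, and this property passes to limits in $H^p$. So $1\notin C$.

Let $x^*\in(H^p)^*$. For $r<1$, the series $g_\zeta(rz)=1+2\sum_{n\ge1}\zeta^nr^nz^n$ converges uniformly in $\zeta$ and in $|z|\le1$. So the mean of $\langle x^*,g_\zeta(r\,\cdot)\rangle$ over the unit circle is $\langle x^*,1\rangle$. As $r\to1$, we have $g_\zeta(r\,\cdot)\to g_\zeta$ in $H^p$, uniformly in $\zeta$ by rotation invariance. Therefore $\zeta\mapsto\langle x^*,g_\zeta\rangle$ is continuous and has mean $\langle x^*,1\rangle$.

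In particular, $x^*$ cannot be strictly smaller on $C$ than at $1$. Hence $1\in(\operatorname{eco}C)\setminus C$, and $C$ is not weakly closed. The remaining assertions follow from Lemma 2.1, Theorem 3.2, Remark 3.1 and Corollary 3.3. □

To separate the three properties we need a standard kind of estimate. Recall that a $p$-norm is a quasi-norm whose $p$-th power is subadditive.

**Lemma 5.2.** *Let $0<p<1$, and let $C$ be a nonempty bounded convex subset of the $\ell_p$-sum of a sequence of $p$-normed spaces. Then $\sup_{x\in C}\sum_{k>n}\|x_k\|^p\to0$ as $n\to\infty$.*

*Proof.* Otherwise there are $\eta>0$, points $x^j\in C$ and pairwise disjoint finite sets $J_j$ with $\sum_{k\in J_j}\|x^j_k\|^p>\eta$. We have $2^p\|u\|^p\le\|v+u\|^p+\|v-u\|^p$. So, for $j\le m$, the mean of $\|\sum_{l\le m}\pm x^l_k\|^p$ over all choices of signs is at least $2^{p-1}\|x_k^j\|^p$. Summing over $k\in J_j$ and $j\le m$, we find signs for which
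$$\Big\|\frac1m\sum_{l\le m}\pm x^l\Big\|^p\ge2^{p-1}m^{1-p}\eta .$$
This contradicts the boundedness of $\operatorname{aco}C$. □

**Example 5.1.** By Lemma 5.2, closed bounded convex subsets of $\ell_p$, $0<p<1$, are compact. They are therefore closed in the envelope $\ell_1$, and the two topologies agree on them. By Theorem 4.1, $\ell_p$ has property (a). So none of the three properties forces local convexity.

**Theorem 5.3.** *There are separable quasi-Banach spaces $X_{\ell_2}$ and $X_{c_0}$, both with separating dual and Banach envelope $\ell_1$, such that $X_{\ell_2}$ has (b) but not (a), and $X_{c_0}$ has (c) but not (b).*

*Proof.* Let $p=1/2$, and let $E$ be $\ell_2$ or $c_0$. Split $\mathbb N$ into consecutive blocks $I_k$ of cardinality $2^k$, $k\geq1$, and put $v_k:=4^{-k}\mathbf 1_{I_k}$. Then $\|v_k\|_p=1$ and $\|v_k\|_1=2^{-k}$. (Such flat blocks are the usual source of weakly null unit vectors in $\ell_p$; cf. [8].) Define $V:E\to\ell_1$ by $Vt:=\sum_kt_kv_k$, and set
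$$X_E:=V(E)+\ell_p\subset\ell_1,\qquad\|x\|^p:=\inf\{\|t\|_E^p+\|u\|_p^p:x=Vt+u\}.$$

As a quotient of $E\times\ell_p$ by a closed subspace, $X_E$ is a quasi-Banach space. We have $\|x\|_1\le\|x\|$, and the unit vectors have quasi-norm at most one and span a dense subspace. It follows that $X_E^*=\ell_\infty$ and that the envelope is $\ell_1$.

If $Vs=Vt+u$, then $\|u\|_p=\|s-t\|_p\ge\|s-t\|_E$, and so $\|t\|_E^p+\|u\|^p_p\geq\|s\|_E^p$. Hence $V$ is an isometry from $E$ into $X_E$.

Put $\delta_k(x):=\min_{s\in\mathbb R}\|x\mathbf 1_{I_k}-sv_k\|_p$. If $x=Vt+u$, then $\delta_k(x)=\delta_k(u)\le\|u\mathbf 1_{I_k}\|_p$. Thus $\sum_k\delta_k(x)^p\le\|x\|^p$. In other words, the natural linear map from $X_E$ to the $\ell_p$-sum of the spaces $\ell_p(I_k)/\mathbb Rv_k$ is bounded. If $s_k$ realizes $\delta_k(u)$, then $|s_k|^p\le2\|u\mathbf 1_{I_k}\|_p^p$, so $(s_k)\in\ell_p\subset E$. Therefore every $x\in X_E$ has a decomposition
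$$x=Vt'+r,\qquad t'\in E,\qquad\|r\|_p^p=\sum_k\delta_k(x)^p.\tag{7}$$

*Every closed bounded convex set $C\subset X_E$ is weakly closed.* Let $x^i\in C$ converge in $\ell_1$ to a point of $X_E$. After a translation we may suppose that this point is $0$. Then $\delta_k(x^i)\to0$ for each $k$, and Lemma 5.2 gives $\sum_k\delta_k(x^i)^p\to0$. By (7), $x^i=Vt^i+r^i$ with $\|r^i\|_p\to0$. The sequence $(t^i)$ is bounded in $E$ and coordinatewise null, hence weakly null.

Given $\eta>0$, pass to a subsequence with $\sum_i\|r^i\|_p^p<\eta$. By Mazur's theorem some convex combination satisfies $\|\sum_i\lambda_it^i\|_E^p<\eta$. Then $\|\sum_i\lambda_ix^i\|^p<2\eta$. Thus $0\in C$, as required. In particular, both spaces have (c).

*The case $E=c_0$.* The image under $V$ of the closed unit ball of $c_0$ is closed, bounded and convex in $X_{c_0}$. It does not contain $\sum_kv_k$, but its closure in $\ell_1$ does. By Theorem 4.1, (b) fails.

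*The case $E=\ell_2$.* Let a bounded sequence of $X_{\ell_2}$ converge to $x$ in $\ell_1$. Write its terms as $Vt^i+u^i$, with $(t^i)$ bounded in $\ell_2$ and $(u^i)$ bounded in $\ell_p$. Along a subsequence these converge coordinatewise to some $t\in\ell_2$ and $u\in\ell_p$, so $x=Vt+u\in X_{\ell_2}$. Together with the weak closedness just proved, this gives condition (i) of Theorem 4.1, and hence (b).

Now define $h(Vt):=\sum_kt_k/k$ for $\|t\|_2\le1$, and $h:=+\infty$ elsewhere. This function is proper, lsc and convex, with bounded domain. A subgradient $x^*$ at a point $Vt$ with $\|t\|_2<1$ would satisfy $\langle x^*,v_k\rangle=1/k$ for all $k$, whereas $|\langle x^*,v_k\rangle|\le2^{-k}\|x^*\|$. So $\operatorname{dom}\partial h$ lies in the unit sphere of $X_{\ell_2}$, although $0\in\operatorname{dom}h$. Hence (a) fails. □

## 6 Application to the existence of Lagrange multipliers

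We adopt the perturbational framework of [13, Section 6]. Given a set $U$ and a function $F:U\times X\to\overline{\mathbb R}$, consider for $x\in X$ the problems
$$(P_x)\quad\inf_{u\in U}F(u,x),\qquad\qquad(D_x)\quad\sup_{x^*\in X^*}\ \inf_{u\in U,\,y\in X}\{F(u,y)+\langle x^*,x-y\rangle\}.$$
Let $h(x):=\inf(P_x)$. Then $\sup(D_x)=h^\Gamma(x)$. When $h(x)$ is finite, *strong duality* $\inf(P_x)=\max(D_x)$ is equivalent to $\partial h(x)\neq\emptyset$.

We say that $F$ is *gap-free* if $h$ is proper, has bounded sublevel sets, and $\inf(P_x)=\sup(D_x)$ for all $x\in X$.

**Theorem 6.1.** *For a quasi-Banach space $X$ with separating dual and Banach envelope $Y$, the following are equivalent:*

*(i) Every weakly closed convex subset of $X$ which is bounded for the quasi-norm is closed in $Y$.*

*(ii) For every gap-free $F$, strong duality holds on a $\|\cdot\|_c$-dense subset of $\operatorname{dom}h$.*

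*(iii) For every gap-free $F$, strong duality holds at some point of $\operatorname{dom}h$.*

*If these conditions fail, there is a gap-free linear program such that, for every feasible parameter $x$, $(P_x)$ has an optimal solution and $(D_x)$ has none.*

*Proof.* $(i)\Rightarrow(ii)$ Since $h\in\Gamma(X)$, its sublevel sets are weakly closed and convex. By (i) they are closed in $Y$. Extend $h$ by $+\infty$ to $Y$ and apply (BR).

$(ii)\Rightarrow(iii)$ This is immediate.

Suppose now that (i) fails for a set $C$. Then some $y\in Y\setminus X$ lies in the closure of $C$. Pick $x_k\in C$ with $\|x_k-y\|_c\le4^{-k}$. This sequence is escaping in the normed space $(X,\|\cdot\|_c)$. Since $X$ is complete for its quasi-norm, $\sum_k\lambda_kx_k$ converges in $X$ for every $\lambda\in\ell_1$. Let
$$U:=\Big\{\mu\in\ell_1:\ \mu\ge0,\ \sum_k\mu_k=1,\ \sum_{k>r}\mu_k\ge2^{-r}\ \text{ for all }r\ge1\Big\}.$$
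This set is closed and convex, and it contains $(2^{-k})_k$. Define $F(\mu,x):=\sum_k2^{-k}\mu_k$ if $\sum_k\mu_kx_k=x$, and $F(\mu,x):=+\infty$ otherwise. The value function $h$ is proper, and $\operatorname{dom}h\subset C$.

Consider the convex set $\Omega:=\{(x,t):F(\mu,x)\le t\text{ for some }\mu\in U\}$. Take a sequence in $\Omega$ which converges in $(X,\|\cdot\|_c)\times\mathbb R$. The corresponding elements of $U$ have a coordinatewise convergent subsequence. By Lemma 2.2, applied in $(X,\|\cdot\|_c)$, this subsequence converges in $\ell_1$. So the limit of the given sequence belongs to $\Omega$, and $\Omega$ is closed in $(X,\|\cdot\|_c)\times\mathbb R$.

As $\operatorname{epi}_sh\subset\Omega\subset\operatorname{epi}h$, we get $\Omega=\operatorname{epi}h$. Thus $(P_x)$ has an optimal solution for each $x\in\operatorname{dom}h$. Moreover $h\in\Gamma(X)$, by the Fenchel–Moreau theorem in $(X,\|\cdot\|_c)$. Hence $F$ is gap-free.

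Assume that $x^*\in\partial h(x)$, and let $\mu$ solve $(P_x)$. Every element of $U$ has infinite support. So we can choose $k$ with $\mu_k>0$ and $|\langle x^*,x_{k+1}-x_k\rangle|<2^{-k-1}$. Moving the mass $\mu_k$ from the index $k$ to the index $k+1$ gives another element of $U$, which is feasible for $x':=x+\mu_k(x_{k+1}-x_k)$. Therefore
$$h(x')\le h(x)-2^{-k-1}\mu_k<h(x)+\langle x^*,x'-x\rangle ,$$
a contradiction. So no $(D_x)$ with $x\in\operatorname{dom}h$ has an optimal solution, and (iii) fails. □

**Remark 6.1.** Condition (i) of Theorem 4.1 is the conjunction of two requirements: that closed bounded convex sets be weakly closed, and condition (i) of Theorem 6.1. These requirements are independent.

The space $X_{c_0}$ satisfies the first and not the second. The space $H^p$, $0<p<1$, fails the first by Theorem 5.1, but it satisfies the second. Indeed, its envelope is a weighted Bergman space [4], in which norm convergence implies locally uniform convergence. By Fatou's lemma, a locally uniform limit of a bounded sequence of $H^p$ belongs to $H^p$.
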